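# Which Similarity Metric Gives the Most Robust Fairness Audit?

Claude

*Autonomous unpublished manuscript*

## Abstract

A neighborhood-based fairness audit compares each individual with nearby individuals, so its outcome can change when features are slightly perturbed. We ask how the choice of distance limits the robustness that any such audit can achieve. Consider $n$ individuals in $d$ dimensions, each compared with $k$ units of weight on individuals within $c$ times its $k$-nearest neighbor radius, where $c>2$ is fixed. Let $D=\min\{d,\log(n/k)\}$. For every fixed $1\le p<\infty$, we prove that the largest relative perturbation under which dataset level audit volatility can be kept small in $\ell_p$ is $\Theta(D^{-1/\min\{p,2\}})$. For every norm, this tolerance lies between the orders $1/D$ and $1/\sqrt D$. Euclidean distance is therefore the most robust norm and Manhattan distance the least robust, up to constant factors. The guarantees allow all points to move adversarially and require no separation margin.

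## 1 Introduction

Individual fairness asks a model to treat similar people similarly [2]. A common test compares each prediction with those of the $k$ nearest neighbors [3]. Maity [1] observed that this test can be unstable even when the predictions are fixed. She showed that a neighborhood survives an $\varepsilon$-bounded perturbation if its separation margin exceeds $4\varepsilon$, and she bounded *audit volatility* by the number of replaced neighbors.

Those results use only the triangle inequality, so they read the same in every metric. An auditor, however, has to choose one. Does this choice affect how robust the audit can be?

For exact nearest neighbors, ties cause instability in every norm. We therefore let the auditor use individuals within a constant multiple of the nearest neighbor radius. The standard way to exploit such slack is to apply a soft-max to each individual's list of distances, at a cost of order $\log n$ in sensitivity [4]. One individual can have an arbitrary list of distances even on a line, so that analysis also sees no difference between norms.

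In this paper, we show that norms do differ at the dataset level, and we determine by how much. The table gives the largest perturbation, relative to the neighbor radius, that the best audit tolerates.

| Metric | Noise tolerance |
|---|---|
| $\ell_p^d$, fixed $2\le p<\infty$ | $\Theta(D^{-1/2})$ |
| $\ell_p^d$, fixed $1\le p\le2$ | $\Theta(D^{-1/p})$ |
| $\ell_\infty^d$ with $d\ge n/k$ | $\Theta(D^{-1})$ |
| any $d$-dimensional norm | $\Omega(D^{-1})$ and $O(D^{-1/2})$ |

Our contributions are as follows.

- We construct a deterministic audit that chooses all neighborhoods jointly. In $\ell_p$ with $2\le p<\infty$, its volatility is $O(\varepsilon\sqrt D)$ at relative perturbation $\varepsilon$. The logarithmic factor of soft-max selection is thus replaced by its square root.
- We introduce *stable prices*, the tool behind this gain. They approximate $\|z-x\|_p^p$ but cancel the first-order effect of moving $x$.
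- We prove lower bounds for every way of choosing neighborhoods. They match the upper bounds on the whole range of $n$, $k$ and $d$ considered, giving the table above.

## 2 Related Work

**Robustness of Local Fairness Audits.** The perturbation model, neighborhood replacement and audit volatility are due to Maity [1]. Her bounds take the amount of replacement as an input when the margin is small. We bound replacement itself and optimize over the choice of neighborhoods.

**Lipschitz Selection and Matching.** The closest quantitative result is that of Epasto et al. [4]. Selecting one of $n$ options with additive error $\delta$ has optimal $(\ell_\infty,\ell_1)$-Lipschitz constant $\Theta(\delta^{-1}\log n)$. Kumabe and Yoshida [5] and Liu et al. [6] obtain stable matchings and $b$-matchings from regularized programs. They approximate the total weight and treat general perturbations of edge weights. We use the same device as [5] of comparing two optimality conditions, but we need a guarantee for each individual's neighbors and a gain from the geometry. Degree-constrained similarity graphs appear in [7], and their robustness to random heteroskedastic noise is studied in [8]. Our power regularizer is familiar from mirror descent [9]. Our prices were motivated by Lasry–Lions smoothing in Hilbert space [10].

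**Random Partitions.** The exponent $1/\min\{p,2\}$ also occurs for separating random partitions of normed spaces [11, 12]. For $n$-point subsets of $\ell_p$ with $p>2$, the order $\sqrt{\log n}$ was obtained by Naor and Ren [13]; see also [14]. Such partitions do not directly give audits. A cell whose diameter is comparable to the neighbor radius may contain only one individual, and the bounds in terms of $n$ partition a fixed point set. Our lower bound adapts the isoperimetric method of [11, 12] to a dataset in which many points move at once.

## 3 Framework for Comparing Similarity Metrics

We first describe the audits available to the auditor, and then the quantity by which we compare metrics.

### 3.1 Neighborhood Rules

Let $E=(\mathbb R^d,\|\cdot\|)$ be a normed space, and let $B(x,r)$ denote a closed ball. Throughout, $d\ge2$, $n\ge60k$, and
$$D=\min\{d,\log(n/k)\}\ge2 .$$
For a dataset $X=(x_1,\dots,x_n)\in E^n$, let $r_i$ be the $k$-th smallest of the distances $\|x_i-x_j\|$ with $j\ne i$. A dataset $X'$ is an *$\varepsilon$-bounded perturbation* of $X$ if $\|x_i-x_i'\|\le\varepsilon$ for all $i$. Primes mark quantities computed from $X'$. The triangle inequality gives
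$$|r_i-r_i'|\le2\varepsilon,\qquad r_j\le r_i+\|x_i-x_j\|. \tag{1}$$

**Definition 1 (Neighborhood Rule).** A *rule of stretch $c$* assigns to each dataset weights $w_{ij}\in[0,1]$ such that $w_{ii}=0$, $\sum_jw_{ij}=k$, and $w_{ij}>0$ only if $\|x_i-x_j\|\le cr_i$.

Given fixed pairwise fairness scores $g_{ij}$, the audit score is $A_i(X)=\frac1k\sum_jw_{ij}g_{ij}$. Each individual is therefore compared with at least $k$ others, and none of them has influence above $1/k$.

The usual audit has stretch $1$. To see why slack is needed, take $k=1$ and equally spaced points on a line. An arbitrarily small perturbation can make every interior point nearest to its left neighbor, or every interior point nearest to its right neighbor.

### 3.2 Optimal Volatility and Noise Tolerance

Write $w_i=(w_{ij})_j$, and define the average neighborhood replacement
$$\Delta(X,X')=\frac1{nk}\sum_i\|w_i-w_i'\|_1 .$$
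For the usual audit, $\|w_i-w_i'\|_1$ is the size of the replacement set in [1]. If $|g_{ij}|\le1$, then
$$\frac1n\sum_i|A_i(X)-A_i(X')|\le\Delta(X,X'),$$
with equality for $g_{ij}=\operatorname{sign}(w_{ij}-w_{ij}')$. Hence $\sup_{X'}\Delta(X,X')$ is exactly the largest dataset level volatility over bounded scores and distributions of perturbations.

**Definition 2 (Optimal Volatility and Noise Tolerance).** Let
$$\kappa_E(\varepsilon)=\inf_w\ \sup_{X,X'}\ \Delta(X,X').$$
The infimum is over rules of stretch $c$. The supremum is over datasets with all $r_i\ge1$ and their $\varepsilon$-bounded perturbations. For a fixed target $\zeta\in(0,10^{-3}]$, the *noise tolerance* of $E$ is
$$\varepsilon^*(E)=\sup\{\varepsilon:\kappa_E(\varepsilon)\le\zeta\}.$$

The condition $r_i\ge1$ sets the unit in which $\varepsilon$ is measured. It allows ties and says nothing about separation margins.

## 4 Stability of Matched Fairness Audits

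The construction has three steps. We first define stable prices. We then use them to match individuals at one distance scale. Finally, we complete the unfilled neighborhoods and combine the scales.

In this section, either $E=\ell_p^d$ with $1<p<\infty$, or $E$ is an arbitrary normed space and we set $p=1$. We fix $c>2$ and put
$$q=\min\{p,2\},\qquad \gamma=(2/c)^{1/4},\qquad \delta=(1-\gamma)/2,\qquad \theta=1/D .$$
The letter $C$ denotes constants that depend only on $p$ and $c$.

### 4.1 Stable Prices

Two individuals will be matched through a meeting point $z\in E$. An individual at $x$ pays a price for using $z$, and this price depends on the measure $\nu$ of the meeting points that it already uses. All measures below are nonnegative Borel measures with compact support, and $|\nu|$ denotes total mass.

**Lemma 1 (Stable Prices).** *For $x\in E$ and $|\nu|\le1$, there are numbers $H(x,\nu)$ and continuous functions $\pi_{x,\nu}:E\to\mathbb R$ with the following properties.*

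*(a) $H(x,\cdot)$ is weakly continuous on the measures carried by any fixed compact set, and*
$$\frac{d}{dt}H\big(x,\nu+t(\tilde\nu-\nu)\big)\Big|_{t=0^+}=\int\pi_{x,\nu}\,d(\tilde\nu-\nu).$$

*(b) Always $\pi_{x,\nu}(z)\ge\|z-x\|^p$. If $B(x,2)$ carries $\nu$ and contains $z$, then $\pi_{x,\nu}(z)\le\|z-x\|^p+\delta$.*

*(c) If $\nu$ and $\nu'$ are carried by $B(x,2)$ and $B(x',2)$ respectively, and $\|x-x'\|\le1$, then*
$$\int(\pi_{x,\nu}-\pi_{x',\nu'})\,d(\nu-\nu')\ge-C\|x-x'\|^q .$$

*Proof Sketch.* We write $\|z-x\|^p$ as an integral over thresholds in each coordinate. Thresholds near $x$ receive a surcharge that increases with a tail moment of $\nu$. The complete proof is in Appendix A.1.

With the plain price $\|z-x\|^p$, the left side of (c) can be of order $-\|x-x'\|$. The exponent $q$ in (c) is the only place where the upper bound distinguishes between norms.

### 4.2 Matching at a Single Scale

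A *plan* assigns a measure $\mu_e$ on $E$ to every unordered pair $e=\{i,j\}$ of distinct individuals. Write
$$s_e=s_{ij}=|\mu_e|,\qquad s_{ii}=0,\qquad \nu_i=\frac1k\sum_{e\ni i}\mu_e,\qquad h_i=(r_i-1)_+ .$$
The plan is *feasible* if all $s_e\le1$ and all $|\nu_i|\le1$.

**Definition 3 (Priced Matching).** For each dataset $X$, choose a feasible plan carried by $Q=\bigcup_iB(x_i,2)$ that minimizes
$$k\sum_i\Big[H(x_i,\nu_i)+\tfrac12\big(|\nu_i|+h_i-1\big)_+^2\Big]+\sum_e\Big[\frac{\delta\,s_e^{1+\theta}}{1+\theta}-2s_e\Big]. \tag{2}$$
Call $i$ *deficient* if $r_i\le1$ and $\sum_js_{ij}<k$.

A minimizer exists by weak compactness and Lemma 1(a). The last term rewards matching. The term containing $h_i$ excludes individuals whose neighbor radius is much larger than the current scale.

**Lemma 2 (Structure of the Matching).**

*(a) Each $\nu_i$ is carried by $B(x_i,2)$. If $s_{ij}>0$, then $\|x_i-x_j\|\le2$ and $r_i\le4$.*

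*(b) Every ball of radius $\gamma$ contains at most $k$ deficient individuals.*

*Proof Sketch.* A meeting point is used only if its marginal cost is nonpositive. Two deficient individuals in a ball of radius $\gamma$ would gain by meeting at its center, so they must already be fully matched to each other. See Appendix A.2.

For the next two lemmas, let $X'$ be an $\varepsilon$-bounded perturbation of $X$ with $\varepsilon\le1$, and put
$$I=\{i:r_i\le6\},\qquad J=\{i:\gamma^4\le r_i\le\gamma^2,\ r_i'\le\gamma^2\}.$$

**Lemma 3 (Stability of the Matching).**
$$\sum_{i\in J}\|s_i-s_i'\|_1\le Ck|I|\sqrt{D\varepsilon^q}.$$

*Proof Sketch.* We add the optimality conditions for $X$ and $X'$. Lemma 1(c) then bounds a weighted squared distance between $s$ and $s'$ by $Ck|I|D\varepsilon^q$. Cauchy–Schwarz and a packing bound convert this into an $\ell_1$ estimate. See Appendix A.3.

The factor $D$ comes from the regularizer, as it does for a soft-max. Here it appears under a square root, and for $p\ge2$ the dependence on $\varepsilon$ remains linear.

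### 4.3 From Matchings to Audits

Let $\psi$ equal $1$ on $[0,\gamma^2]$, vanish on $[\gamma,\infty)$, and be linear in between. For $i$ with $r_i\le\gamma^2$, define
$$\omega_i=k-\sum_js_{ij},\qquad u_{ij}=(1-s_{ij})\,\psi(\|x_i-x_j\|)\ \ (j\ne i),\qquad u_{ii}=0,$$
and
$$W_i=s_i+\omega_i\,\frac{u_i}{\|u_i\|_1}.$$
The second term is taken to be zero when $\omega_i=0$.

**Lemma 4 (Stable Completion).** *The entries of $W_i$ lie in $[0,1]$, sum to $k$, and vanish when $j=i$ or $\|x_i-x_j\|>2$. Moreover,*
$$\sum_{i\in J}\|W_i-W_i'\|_1\le Ck|I|\sqrt{D\varepsilon^q}.$$

*Proof Sketch.* By Lemma 2(b), each individual takes part in the completion of at most $k$ others. The completion therefore adds only $Ck|I|\varepsilon$ to a constant multiple of the bound in Lemma 3. See Appendix A.4.

**Theorem 5 (Audit Stability without a Margin).** *There is a rule of stretch $c$ such that, for every dataset $X$, every $\varepsilon>0$ and every $\varepsilon$-bounded perturbation $X'$,*
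$$\Delta(X,X')\le\frac Cn\sum_{i=1}^n\min\Big\{1,\frac{D^{1/q}\,\varepsilon}{r_i}\Big\}^{q/2}.$$
*A term with $r_i=0$ is read as $1$.*

*Proof Sketch.* We apply Lemma 4 at geometrically spaced scales, and each individual interpolates between two consecutive scales. Its contributions to the error form a geometric series. See Appendix A.5.

The rule does not depend on $\varepsilon$. Individuals with very small neighbor radii, such as duplicates, affect the bound only in proportion to their number.

## 5 Effect of the Similarity Metric

We now show that no rule has a better order of noise tolerance. The hard datasets place individuals near the sites of a lattice, and the norm determines how large a ball can be while containing few sites.

### 5.1 Sparse Lattices

Let $m=\min\{\lfloor d/2\rfloor,\lfloor\log_{60}(n/k)\rfloor\}$. Then $m\ge1$ and $D/9\le m\le D$.

**Definition 4 (Sparse Radius).** A number $\beta>0$ is a *sparse radius* of $E$ if there are $v_1,\dots,v_m\in B(0,1)$ with
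$$\#\Big\{t\in\mathbb Z^m:\Big\|\sum_at_av_a\Big\|\le\beta\Big\}\le10^m .$$

**Lemma 6 (Sparse Radii of Norms).** *Every $E$ has sparse radius $\sqrt m$. The space $\ell_p^d$ has sparse radius $m^{1/p}$ for $1\le p<\infty$. If $d\ge n/k$, then $\ell_\infty^d$ has sparse radius $m$.*

*Proof Sketch.* In the three cases we use contact points of the minimal enclosing ellipsoid, coordinate vectors, and sign vectors. See Appendix B.1.

Let $G=\{1,\dots,20\}^m$. A *random step* from $t\in G$ adds a uniform sign to a uniform coordinate, unless this would leave $G$, in which case it stays at $t$. The step is symmetric, so it preserves the uniform distribution.

**Lemma 7 (Expansion of the Grid).** *Let $F:G\to[0,\infty)$ be nonzero at no more than $10^m$ sites. If $t$ is uniform and $t'$ is a random step from $t$, then $\mathbb E|F(t')-F(t)|\ge\frac1{20}\mathbb EF(t)$.*

*Proof Sketch.* This is a standard consequence of the Loomis–Whitney inequality. See Appendix B.2.

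### 5.2 Optimal Noise Tolerance

**Theorem 8 (Unavoidable Neighborhood Replacement).** *If $\beta$ is a sparse radius of $E$, then for every stretch $c\ge1$ and every $\varepsilon>0$,*
$$\kappa_E(\varepsilon)\ge\frac1{960}\Big\lceil\frac{240c}{\beta\varepsilon}\Big\rceil^{-1}.$$

*Proof Sketch.* We place fixed individuals at all sites and mobile individuals at random sites. A mobile individual can use a given neighbor from at most $10^m$ sites. By Lemma 7, one round of random steps replaces a constant fraction of its weight. See Appendix B.3.

The theorem also covers randomized choices of $k$ neighbors, because their inclusion probabilities form a rule. Combining it with Theorem 5 answers our question.

**Corollary 9 (Noise Tolerance of Norms).** *Fix $c>2$. With constants depending only on $c$, $\zeta$ and, in (a), on $p$:*

*(a) For $1\le p<\infty$, $\varepsilon^*(\ell_p^d)=\Theta(D^{-1/\min\{p,2\}})$. If $p\ge2$, then moreover $\kappa_{\ell_p^d}(\varepsilon)=\Theta(\min\{1,\varepsilon\sqrt D\})$ for all $\varepsilon>0$.*

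*(b) For every $d$-dimensional normed space, $\Omega(D^{-1})\le\varepsilon^*(E)\le O(D^{-1/2})$.*

*(c) If $d\ge n/k$, then $\varepsilon^*(\ell_\infty^d)=\Theta(D^{-1})$.*

*Proof.* Theorem 5 gives $\kappa_E(\varepsilon)\le C\min\{1,D^{1/q}\varepsilon\}^{q/2}$, where $q=1$ is available for every norm. Hence $\varepsilon^*(E)=\Omega(D^{-1/q})$. Since $1/960>\zeta$, Theorem 8 gives $\varepsilon^*(E)\le240c/\beta$. It also gives $\kappa_E(\varepsilon)=\Omega(\min\{1,\beta\varepsilon\})$. Now insert the sparse radii of Lemma 6. ∎

## 6 Conclusion

The best achievable robustness of a neighborhood-based audit depends on its similarity metric. Up to constants, Euclidean distance has the largest noise tolerance of any norm. The same holds for Mahalanobis norms, which are isometric to it. Manhattan distance has the smallest tolerance, worse by a factor of order $\sqrt D$.

The results have some limits. For $p<2$ we determine the tolerance at a fixed target, but not the exact decay of volatility as $\varepsilon\to0$. The lower bounds concern worst-case datasets and bounded pairwise scores, so a particular score may be more stable. The construction assumes stretch above $2$, and we have not analyzed its running time or evaluated it empirically.

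## Appendix A: Stability of Matched Fairness Audits

### A.1 Proof of Lemma 1

For $p=1$, take $H(x,\nu)=\int\|z-x\|\,d\nu(z)$ and $\pi_{x,\nu}(z)=\|z-x\|$. Parts (a) and (b) are immediate, and (c) holds with $C=2$ by the triangle inequality. Assume from now on that $E=\ell_p^d$ with $1<p<\infty$.

**Construction.** Let
$$\varphi(t)=\begin{cases}2(1-t^2)_+,&t\le0,\\ 1+(1-t^2)_+,&t\ge0.\end{cases}$$
This function is nondecreasing for $t\le0$ and nonincreasing for $t\ge0$. It satisfies $\mathbf 1_{t>0}\le\varphi(t)\le2$, equals $\mathbf 1_{t>0}$ when $|t|\ge1$, and obeys
$$|\varphi(t)-\varphi(t')|\le4\max\{|t|,|t'|\}\,|t-t'|. \tag{3}$$
Set $\eta=\delta/(16p\,4^p)<1/8$ and
$$S(T,b)=\varphi\Big(\frac{b}{\eta\,T^{1/(p-1)}}\Big)\quad(T>0),\qquad S(0,b)=\mathbf 1_{b>0}.$$
For $b\ne0$, $S$ is continuous and nondecreasing in $T\ge0$. The value $b=0$ concerns only a null set of thresholds below, and we ignore it.

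Let $\ell$ range over the $2d$ signed coordinate functionals. Define
$$T_\ell(y)=\int(\ell(z)-y)_+^{p-1}\,d\nu(z),$$
$$H(x,\nu)=p\sum_\ell\int_{\mathbb R}\int_0^{T_\ell(y)}S\big(u,y-\ell(x)\big)\,du\,dy,$$
$$\pi_{x,\nu}(z)=p\sum_\ell\int_{\mathbb R}S\big(T_\ell(y),y-\ell(x)\big)\,(\ell(z)-y)_+^{p-1}\,dy .$$

For a fixed $\ell$, abbreviate
$$b=y-\ell(x),\qquad \alpha(y)=T_\ell(y)^{1/(p-1)},\qquad \tau_\ell=\Big(\int|\ell(z-x)|^p\,d\nu(z)\Big)^{1/p}.$$
Since $|\nu|\le1$, the inequalities of Hölder and Minkowski give
$$\alpha(y)\le\tau_\ell+|b|. \tag{4}$$
If $|b|>2\eta\tau_\ell$, it follows that $\eta\alpha(y)\le|b|$. Therefore
$$S(u,b)=\mathbf 1_{b>0}\qquad\text{whenever } |b|>2\eta\tau_\ell\text{ and }0\le u\le T_\ell(y). \tag{5}$$

**Part (a).** Consider measures carried by a fixed compact set. By (5), the integrand of $H$ vanishes for all sufficiently negative $y$, uniformly in $\nu$. It also vanishes for large $y$, where $T_\ell(y)=0$. For each $y$, the quantity $T_\ell(y)$ is linear and weakly continuous in $\nu$, and it is uniformly bounded on the remaining interval. Dominated convergence and Fubini's theorem give (a). Continuity of $\pi_{x,\nu}$ follows in the same way.

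**Part (b).** We have
$$p\sum_\ell\int_{\mathbb R}\mathbf 1_{b>0}\,(\ell(z)-y)_+^{p-1}\,dy=\sum_\ell\ell(z-x)_+^p=\|z-x\|^p .$$
The difference $S(T_\ell(y),b)-\mathbf 1_{b>0}$ lies in $[0,2]$ and vanishes for $|b|>2\eta\tau_\ell$. Hence
$$0\le\pi_{x,\nu}(z)-\|z-x\|^p\le8p\eta\sum_\ell\big(|\ell(z-x)|+\tau_\ell\big)^p .$$
Under the hypotheses of (b), both $\sum_\ell\tau_\ell^p$ and $\sum_\ell|\ell(z-x)|^p$ are at most $2\cdot2^p$. By Minkowski's inequality, the right side is at most $16p\eta\,4^p=\delta$.

**Part (c).** Primes now refer to $(x',\nu')$. By Fubini's theorem, the integral in (c) equals
$$p\sum_\ell\int_{\mathbb R}\big(S(T,b)-S(T',b')\big)(T-T')\,dy,$$
where $T=T_\ell(y)$ and $T'=T_\ell'(y)$. Fix $\ell$, and let $N(y)\ge0$ be the negative part of the integrand. Put
$$v=|\ell(x-x')|=|b-b'|,\qquad \bar\alpha=\max\{\alpha,\alpha'\},\qquad \bar b=\max\{|b|,|b'|\}.$$
We claim that $N(y)>0$ implies
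$$\bar b\le\eta\bar\alpha+v\qquad\text{and}\qquad N(y)\le C\bar\alpha^{\,p-1}\min\{1,v^2/\bar\alpha^2\}. \tag{6}$$

If $\bar b>\eta\bar\alpha+v$, then $b$ and $b'$ have the same sign and both exceed $\eta\bar\alpha$ in absolute value. The two values of $S$ then agree. This proves the first assertion.

For the second, assume by symmetry that $T>T'$, so that $\bar\alpha=\alpha>\alpha'$. Since $N(y)>0$ and $S$ is monotone in its first argument,
$$S(T,b)<S(T',b')\le S(T,b').$$
By (3),
$$0<S(T',b')-S(T,b)\le\frac{4\bar b\,v}{\eta^2\bar\alpha^2}. \tag{7}$$
We next show that
$$T-T'\le p\,\bar\alpha^{\,p-1}\,v/\bar b . \tag{8}$$
This is clear if $\bar b\le v$. Otherwise $b$ and $b'$ have the same sign. On either half-line, $\varphi(t)$ is nonincreasing in $|t|$. Thus $S(T,b)<S(T',b')$ forces $\alpha'>0$ and $|b|/\alpha>|b'|/\alpha'$. It follows that
$$1>\frac{\alpha'}{\alpha}>\frac{|b'|}{|b|}=1-\frac v{\bar b}.$$
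Since $1-(1-t)^{p-1}\le pt$ on $[0,1]$, we obtain (8). Multiplying (7) and (8) gives $N(y)\le4p\eta^{-2}\bar\alpha^{\,p-3}v^2$. Also $N(y)\le2\bar\alpha^{\,p-1}$, because $0\le S\le2$. This proves (6).

It remains to integrate (6). We may assume $v>0$.

*Case $1<p<2$.* By (6), $N\le Cv^{p-1}$ everywhere. If $|b|>2v$ and $N>0$, then $\bar\alpha\ge(|b|-v)/\eta\ge|b|$, and so $N\le Cv^2|b|^{p-3}$. Hence
$$\int N\,dy\le Cv^p+Cv^2\int_{2v}^\infty b^{p-3}\,db\le Cv^p .$$
Summing over $\ell$ gives at most $C\|x-x'\|^p$.

*Case $p\ge2$.* By Minkowski's inequality in $L^{p-1}$, the functions $\alpha$, $\alpha'$ and $\bar\alpha$ are $1$-Lipschitz in $y$. Let $\alpha_0=\bar\alpha(\ell(x))$. By (4), $\alpha_0\le\tau_\ell+\tau_\ell'+v$. Where $N>0$, (6) gives $|b|\le(\alpha_0+|b|)/8+v$, that is, $|b|\le(\alpha_0+8v)/7$.

If $\alpha_0\ge8v$, then on this interval $|b|\le\frac27\alpha_0$ and $\frac57\alpha_0\le\bar\alpha\le\frac97\alpha_0$. Hence $\int N\le C\alpha_0^{p-2}v^2$. If $\alpha_0<8v$, then $|b|\le3v$ and $\bar\alpha\le11v$ there, so $\int N\le Cv^p$. In both cases
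$$\int N\,dy\le C(\tau_\ell+\tau_\ell'+v)^{p-2}v^2 .$$
We have $\sum_\ell(\tau_\ell+\tau_\ell'+|\ell(x-x')|)^p\le2\cdot5^p$. By Hölder's inequality, the sum of these integrals over $\ell$ is therefore at most $C\|x-x'\|^2$. ∎

### A.2 Proof of Lemma 2

For the minimizing plan, write $\pi_i=\pi_{x_i,\nu_i}$ and $\chi_i=(|\nu_i|+h_i-1)_+$. For $e=\{i,j\}$, define the marginal cost
$$P_e(z)=\pi_i(z)+\pi_j(z)+\chi_i+\chi_j+\delta s_e^\theta-2 .$$
The feasible plans form a convex set. Differentiating (2) with Lemma 1(a) gives
$$\sum_e\int P_e\,d(\tilde\mu_e-\mu_e)\ge0 \tag{9}$$
for every feasible plan $\tilde\mu$ carried by $Q$. By Lemma 1(b), $P_e>0$ outside $Q$. Restricting a plan to $Q$ preserves feasibility and does not increase its integrals. So (9) holds for every feasible plan.

**Part (a).** Apply (9) with $\tilde\mu_e$ equal to the restriction of $\mu_e$ to $\{P_e\le0\}$. This shows that $\mu_e$ is carried by that set. At any point $z$ of the set,
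$$\|z-x_i\|^p+\|z-x_j\|^p\le2\qquad\text{and}\qquad\chi_i\le2 .$$
By convexity, the first inequality gives $\|z-x_i\|+\|z-x_j\|\le2$. The second gives $h_i\le3$, and hence $r_i\le4$.

**Part (b).** Let $i\ne j$ be deficient individuals in $B(z,\gamma)$. Then $h_i=h_j=0$, so $\chi_i=\chi_j=0$. By part (a) and Lemma 1(b),
$$P_{\{i,j\}}(z)\le2(\gamma+\delta)+\delta-2=-\delta<0 .$$
If $s_{ij}<1$, adding a small atom at $z$ to $\mu_{\{i,j\}}$ would preserve feasibility and contradict (9). Hence $s_{ij}=1$. If the ball contained $k+1$ deficient individuals, each would have row sum at least $k$, which contradicts deficiency. ∎

### A.3 Proof of Lemma 3

**A weighted estimate.** Feasibility does not depend on the dataset. Apply (9) for $X$ with competitor $\mu'$, and for $X'$ with competitor $\mu$. Adding gives $\sum_e\int(P_e-P_e')\,d(\mu_e-\mu_e')\le0$. Equivalently,
$$\delta\sum_e\big(s_e^\theta-(s_e')^\theta\big)(s_e-s_e')\le-k\sum_i\Big[\int(\pi_i-\pi_i')\,d(\nu_i-\nu_i')+(\chi_i-\chi_i')\big(|\nu_i|-|\nu_i'|\big)\Big].$$

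If $i\notin I$, then $r_i,r_i'>4$ by (1). Thus $\nu_i=\nu_i'=0$ by Lemma 2(a), and the bracket vanishes. If $i\in I$, the integral is at least $-C\varepsilon^q$ by Lemmas 1(c) and 2(a). The inequality $(t_+-t'_+)(t-t')\ge(t_+-t'_+)^2$ gives
$$(\chi_i-\chi_i')\big(|\nu_i|-|\nu_i'|\big)\ge(\chi_i-\chi_i')^2-(\chi_i-\chi_i')(h_i-h_i')\ge-\tfrac14(h_i-h_i')^2\ge-\varepsilon^2 .$$

For $s,s'\ge0$ not both zero, the mean value theorem gives
$$\big(s^\theta-(s')^\theta\big)(s-s')\ge\theta\,(s-s')^2(s+s')^{\theta-1}.$$
Omitting pairs with $s_e=s_e'=0$, and using $\varepsilon^2\le\varepsilon^q$, we conclude that
$$\sum_e(s_e-s_e')^2(s_e+s_e')^{\theta-1}\le Ck|I|D\varepsilon^q . \tag{10}$$

**Counting pairs.** Let $\mathcal P$ be the set of ordered pairs $(i,j)$ with $i\in J$ and $s_{ij}+s_{ij}'>0$. For such a pair, Lemma 2(a) gives $\|x_i-x_j\|\le4$, so $j\in I$ by (1).

Consider the open balls of radius $\gamma^4/2$ around the points $x_i$ with $i\in J$. No point lies in $k+1$ of them, since otherwise one of the centers would have $r_i<\gamma^4$. Comparing volumes, each $j$ occurs in at most $k(1+8\gamma^{-4})^d$ pairs of $\mathcal P$. It also occurs in at most $n=k\,e^{\log(n/k)}$ pairs. Therefore $|\mathcal P|\le k|I|\,C^D$.

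Row sums are at most $k$, $J\subseteq I$, and $\theta=1/D$. Hölder's inequality thus gives
$$\sum_{(i,j)\in\mathcal P}(s_{ij}+s_{ij}')^{1-\theta}\le(2k|J|)^{1-\theta}\,|\mathcal P|^\theta\le Ck|I| . \tag{11}$$
Each unordered pair occurs at most twice in $\mathcal P$. The lemma follows from (10), (11) and Cauchy–Schwarz. ∎

### A.4 Proof of Lemma 4

Since $r_i\le\gamma^2$, the factor $\psi$ equals $1$ for at least $k$ individuals $j\ne i$. Hence $\|u_i\|_1\ge k-\sum_js_{ij}=\omega_i$. It follows that $0\le W_{ij}\le s_{ij}+u_{ij}\le1$ and $\sum_jW_{ij}=k$. The claim about the support follows from Lemma 2(a) and $\gamma<1$.

Fix $i\in J$, and note that $|\omega_i-\omega_i'|\le\|s_i-s_i'\|_1$. If $\omega_i=0$ or $\omega_i'=0$, this already gives $\|W_i-W_i'\|_1\le2\|s_i-s_i'\|_1$.

Otherwise $i$ is deficient in both datasets, and
$$\Big\|\frac{\omega_iu_i}{\|u_i\|_1}-\frac{\omega_i'u_i'}{\|u_i'\|_1}\Big\|_1\le|\omega_i-\omega_i'|+\frac{2\omega_i\|u_i-u_i'\|_1}{\|u_i\|_1}\le|\omega_i-\omega_i'|+2\|u_i-u_i'\|_1 .$$
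Consequently,
$$\|W_i-W_i'\|_1\le4\|s_i-s_i'\|_1+2\sum_j\big|\psi(\|x_i-x_j\|)-\psi(\|x_i'-x_j'\|)\big| .$$
Each term of the last sum is at most $C\varepsilon$. A nonzero term requires $x_i\in B(x_j,\gamma)$ or $x_i'\in B(x_j',\gamma)$. In either case $\|x_i-x_j\|\le3$, so $j\in I$. By Lemma 2(b), applied to both datasets, each $j$ gives a nonzero term for at most $2k$ of these individuals $i$. The last sums therefore total at most $Ck|I|\varepsilon$. Since $\varepsilon\le\sqrt{D\varepsilon^q}$, Lemma 3 completes the proof. ∎

### A.5 Proof of Theorem 5

**The rule.** For $l\in\mathbb Z$ and $r>0$, put
$$\rho_l=\gamma^l,\qquad \lambda_l(r)=\big(1-|\log_\gamma(r/\rho_l)-3|\big)_+ .$$
These functions sum to $1$, and $\lambda_l(r)>0$ only if $\gamma^4<r/\rho_l<\gamma^2$. They also satisfy $\sum_l|\lambda_l(r)-\lambda_l(r')|\le2|\log_\gamma(r/r')|$.

Let $W_i^l$ be the vector of Lemma 4 for the rescaled dataset $X/\rho_l$. If $r_i>0$, define
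$$w_i=\sum_l\lambda_l(r_i)\,W_i^l .$$
If $r_i=0$, give weight $1$ to $k$ other individuals located at $x_i$. The entries of $w_i$ lie in $[0,1]$ and sum to $k$. A positive entry at scale $l$ has distance at most $2\rho_l\le2\gamma^{-4}r_i=cr_i$. Hence $w$ is a rule of stretch $c$.

**The bound.** Let $\sigma=D^{1/q}\varepsilon\ge\varepsilon$. For individuals with $r_i\le4\sigma$, the bound $\|w_i-w_i'\|_1\le2k$ suffices. For the others, $r_i'\ge r_i/2$, and
$$\|w_i-w_i'\|_1\le\frac{Ck\varepsilon}{r_i}+\sum_{l:\ \lambda_l(r_i)\lambda_l(r_i')>0}\big\|W_i^l-(W_i^l)'\big\|_1 .$$
The first term is at most $Ck(\sigma/r_i)^{q/2}$.

Every scale in the sum has $\rho_l>r_i>4\sigma$, so the rescaled perturbation $\varepsilon/\rho_l$ is at most $1$. Moreover, $i$ belongs to the set $J$ of that scale. By Lemma 4, the total of these sums over $i$ is at most
$$Ck\sum_{l:\ \rho_l>4\sigma}\Big(\frac\sigma{\rho_l}\Big)^{q/2}\#\{j:r_j\le6\rho_l\}\le Ck\sum_j\ \sum_{l:\ \rho_l\ge\max\{4\sigma,\,r_j/6\}}\Big(\frac\sigma{\rho_l}\Big)^{q/2}.$$
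The inner geometric series is at most $C\min\{1,\sigma/r_j\}^{q/2}$. Dividing by $nk$ proves the theorem. ∎

## Appendix B: Effect of the Similarity Metric

### B.1 Proof of Lemma 6

**General norms.** John's theorem [15] states the following. The ellipsoid of least volume containing $B(0,1)$ defines a Euclidean norm $|\cdot|\le\|\cdot\|$, and there are vectors $y_j$ and weights $a_j>0$ with
$$|y_j|=\|y_j\|=1,\qquad \sum_ja_j\,y_j\otimes y_j=\mathrm{Id},\qquad \sum_ja_j=d .$$
We select vectors as in Dvoretzky and Rogers [16]. Given independent $v_1,\dots,v_{a-1}$ with $a\le m$, let $\Pi$ be the projection onto their orthogonal complement. Then $\sum_ja_j|\Pi y_j|^2=d-a+1\ge d/2$. So we can choose $v_a$ among the $y_j$ with $|\Pi v_a|^2\ge1/2$.

The number of $t\in\mathbb Z^m$ with $\|\sum_at_av_a\|\le\sqrt m$ is at most
$$e^m\sum_{t\in\mathbb Z^m}\exp\Big(-\Big|\sum_at_av_a\Big|^2\Big).$$
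In the Gram–Schmidt basis, the $a$-th coordinate of $\sum_at_av_a$ depends only on $t_a,\dots,t_m$, and the coefficient of $t_a$ is at least $1/\sqrt2$. Sum over $t_1$, then over $t_2$, and so on. Each sum contributes a factor of at most
$$\sup_{u\in\mathbb R}\sum_{j\in\mathbb Z}e^{-(j+u)^2/2}\le1+\sqrt{2\pi}.$$
Finally, $e(1+\sqrt{2\pi})<10$.

**The spaces $\ell_p^d$ and $\ell_\infty^d$.** First observe that
$$\#\Big\{t\in\mathbb Z^m:\sum_a|t_a|\le m\Big\}\le e^m\Big(\sum_{j\in\mathbb Z}e^{-|j|}\Big)^m<6^m .$$
In $\ell_p^d$, take coordinate vectors and use $|t_a|\le|t_a|^p$ for integers. In $\ell_\infty^d$ with $d\ge n/k\ge2^m$, index $2^m$ of the coordinates by $\xi\in\{\pm1\}^m$. Let $v_a$ have entry $\xi_a$ there and $0$ elsewhere. Then $\|\sum_at_av_a\|_\infty=\sum_a|t_a|$. ∎

### B.2 Proof of Lemma 7

Let $V_a$ be the sum of the absolute differences of $F$ over the grid edges in direction $a$. Let $M_a$ be the sum of the maxima of $F$ over the grid lines in that direction. On each line, the maximum is at most the mean plus the total variation. Hence $M_a\le V_a+\|F\|_1/20$.

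For $m\ge2$, the functional Loomis–Whitney inequality [17, 18] states that nonnegative functions $F_a$ of all coordinates except the $a$-th satisfy
$$\sum_t\prod_aF_a(t_{-a})^{1/(m-1)}\le\prod_a\Big(\sum_{t_{-a}}F_a(t_{-a})\Big)^{1/(m-1)}.$$
Taking $F_a$ to be the line maximum gives $\|F\|_{m/(m-1)}\le\prod_aM_a^{1/m}$. For $m=1$ this holds trivially, with $\|F\|_\infty$ on the left. By Hölder's inequality, the support bound and the AM–GM inequality,
$$\frac{\|F\|_1}{10}\le\|F\|_{m/(m-1)}\le\frac1m\sum_aV_a+\frac{\|F\|_1}{20}.$$
The lemma follows because $\mathbb E|F(t')-F(t)|=20^{-m}\frac1m\sum_aV_a$ and $\mathbb EF(t)=20^{-m}\|F\|_1$. ∎

### B.3 Proof of Theorem 8

Fix a rule of stretch $c$ and vectors $v_a$ as in Definition 4. Let $V$ be their span, and put $r_0=\beta/(240c)$.

**Offsets.** The quotient space $E/V$ has dimension at least $m$. By comparing volumes, a maximal $\frac1{60}$-separated subset of its unit ball has at least $60^m$ points. Lift these points to $B(0,1)$ and multiply them by $\beta/(4c)$. This gives at least $60^m\ge3\cdot20^m$ *offsets* of norm at most $\beta/(4c)$, whose mutual distances in $E/V$ are at least $r_0$.

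**Datasets.** A *group* consists of $k_0=\lceil k/2\rceil$ individuals at one location. A *block* has two fixed groups for each site of $G$, together with $20^m$ mobile groups. Each group in a block has its own offset. A group with offset $o$ at site $t$ is located at $o+\sum_at_av_a$.

A block contains $3k_0\,20^m\le k\,60^m\le n$ individuals. Use as many complete blocks as possible, translated very far apart, and put the remaining individuals far from the blocks and from one another. The blocks contain at least $n/2$ individuals, so at least $n/6$ individuals are mobile.

Two properties hold regardless of the sites of the mobile groups.

1. Every $r_i$ is at least $r_0$, since $k_0-1<k$ and distinct groups are at least $r_0$ apart. This remains true while groups move along segments between sites.
2. A mobile individual $i$ has $r_i\le\beta/(2c)$, because of the two fixed groups at its site. If $w_{ij}>0$, then $\|x_i-x_j\|\le\beta/2$. So $j$ is in the same block, and their sites $t$ and $y$ satisfy $\|\sum_a(t_a-y_a)v_a\|\le\beta$.

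**Random perturbation.** To form $X$, give the mobile groups independent uniform sites. To form $X'$, let each mobile group independently be idle with probability $1/2$ and otherwise take a random step. Fixed groups are always idle. Then $X'$ has the same law as $X$ and is a $1$-bounded perturbation of it.

Fix a mobile individual $i$ and an individual $j$ in another group of the same block. Define
$$F_y(t)=\mathbb E\big[w_{ij}(X)\ \big|\ i\text{ has site }t,\ j\text{ has site }y\big].$$
By property 2 and Definition 4, $F_y$ is nonzero at no more than $10^m$ sites.

With probability at least $1/4$, the group of $i$ takes a random step and the group of $j$ is idle. This event is independent of the initial sites. Condition on it, on the site $y$ of $j$, and on the sites $t,t'$ of $i$ before and after the step. The other mobile groups then have independent uniform sites in $X$, and also in $X'$. The conditional mean of $w_{ij}'-w_{ij}$ is therefore $F_y(t')-F_y(t)$. By Jensen's inequality and Lemma 7,
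$$\mathbb E|w_{ij}'-w_{ij}|\ge\frac14\cdot\frac1{20}\,\mathbb Ew_{ij}.$$

Individual $i$ puts weight at least $k-(k_0-1)\ge k/2$ outside its own group. Summing over $j$ gives $\mathbb E\|w_i-w_i'\|_1\ge k/160$. Hence $\mathbb E\Delta(X,X')\ge1/960$, and some realization has $\Delta(X,X')\ge1/960$.

**Rescaling.** For this realization, divide the segment from $X$ to $X'$ into $L=\lceil1/(r_0\varepsilon)\rceil$ equal steps. Each step moves every point by at most $r_0\varepsilon$. By property 1, every intermediate dataset has all $r_i\ge r_0$. Since $\Delta$ satisfies the triangle inequality, some step has $\Delta\ge1/(960L)$.

The rule was arbitrary. Given any rule $w$, apply this conclusion to the rule $X\mapsto w(X/r_0)$. We obtain a dataset with all $r_i\ge1$ and an $\varepsilon$-bounded perturbation on which $w$ has $\Delta\ge1/(960L)$, as claimed. ∎
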